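# How Much Exploration Is Necessary in Exogenous MDPs with Unknown Dynamics and Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous MDP (Exo-MDP), rewards and transitions are deterministic functions of an observed random input that the learner cannot influence. If these functions are known, no exploration is needed. If they are unknown, treating the problem as an ordinary bandit or MDP gives regret of order $\log K$ over $K$ episodes. We show that observing the input breaks this logarithmic barrier, and we determine the rates that replace it. For $d$-dimensional inputs and functions in the Sobolev space $W^{1,p}$, the optimal instance-dependent regret has a phase transition at $p=d$. It has order $\log K/\log\log K$ for $p<d$, has order $(\log K)^{1-1/d}$ for $p=d\ge2$, and is unbounded but arbitrarily slowly growing for $p>d$. For Exo-bandits with $p<d$ we find the exact leading constant, which stays bounded as the gaps shrink. With no regularity at all, regret $c\log K$ is attainable for every $c>0$, but $o(\log K)$ is not.

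## 1 Introduction

In inventory control, energy storage and resource allocation, randomness enters through inputs such as demand, weather and prices. The operator records these inputs but does not affect them. Exo-MDPs model this with a deterministic transition function $f$ and reward function $r$, both driven by an exogenous process (Sinclair et al., 2023; Wan et al., 2024).

Liang et al. (2026) show that when $f$ and $r$ are known, it suffices to plan greedily in the estimated model. They call this method Predict-Then-Optimize (`PTO`). They also argue that pure exploitation fails once $f$ or $r$ is unknown, by identifying the problem with a standard stochastic bandit. Under that identification, the price of ignorance is the logarithmic regret of Lai and Robbins (1985).

The identification discards information, however. In a standard bandit, poor rewards may be bad luck, and ruling this out takes order $\log K$ samples. In an Exo-MDP the learner sees its luck. It also learns what typical luck looks like, since every episode reveals the input whichever actions are taken. This raises the question:

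<p align="center"><i>How much exploration is necessary when the exogenous input is observed, but its effect on the system is unknown?</i></p>

### Our Contributions

**Optimal rates.** The answer depends on how regularly outcomes vary with the input. Below, the upper bounds hold for Exo-MDPs in which $f$, $r$ and the input law are all unknown. The lower bounds hold already for Exo-bandits with a known input law, against every algorithm with subpolynomial regret on the class.

| Dependence on the input | Attainable regret | Not attainable |
|---|---|---|
| Finite input space | $O(1)$ | |
| Piecewise continuous, or $W^{1,p}$ with $p>d$ | any rate tending to $\infty$ | $O(1)$ |
| $W^{1,d}$ with $d\ge2$ | $c(\log K)^{1-1/d}$, any $c>0$ | $o((\log K)^{1-1/d})$ |
| $W^{1,p}$ with $1\le p<d$ | $O(\log K/\log\log K)$ | $o(\log K/\log\log K)$ |
| Arbitrary Borel | $c\log K$, any $c>0$ | $o(\log K)$ |

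**An exact analogue of the Lai–Robbins formula.** For Exo-bandits with $p<d$, the optimal regret is
$$(1+o(1))\,\frac{d-p}{p}\sum_{a:\Delta_a>0}\frac{\Delta_a}{\delta_a}\cdot\frac{\log K}{\log\log K}.$$
Here $\Delta_a$ is the gap of arm $a$, and $\delta_a$ is the least probability of a set of inputs on which its reward must change for it to become optimal. Each ratio $\Delta_a/\delta_a$ is at most $1$.

**The mechanism.** A good action can look bad on a representative sample of inputs only if many of those inputs fell into small exceptional regions. Sobolev inequalities limit the size of such regions, which gives the upper bounds. Functions perforated by many tiny holes show that these limits are sharp.

**Paper organization.** Section 2 discusses related work and Section 3 defines the model. Section 4 adapts `PTO` to unknown $f$ and $r$ and settles every row of the table except $p<d$. Section 5 treats that case, and Section 6 concludes. All proofs are in the appendix.

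## 2 Related work

**Exo-MDPs.** The guarantees of Sinclair et al. (2023), Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) take the endogenous dynamics as known. They concern the cost of learning the input law. We study the cost of learning $f$ and $r$. From Liang et al. we use the observation that the error of the estimated input law can be charged to counts that do not depend on the policy.

**Instance-dependent regret.** Logarithmic regret is optimal in ordinary bandits (Lai and Robbins, 1985; Burnetas and Katehakis, 1996) and attainable in tabular MDPs (Simchowitz and Jamieson, 2019). Known relations between arms can make regret bounded (Lattimore and Munos, 2014), but our arms have unrelated reward functions.

The closest work uses side information revealed after the action. Verma and Hanawal (2021) use it as a control variate, which reduces the constant in front of $\log K$. Russac et al. (2021) and Shahverdikondori et al. (2025) study identification problems with finitely many such contexts and noisy rewards. To our knowledge, the sublogarithmic rates above are new.

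**Randomized integration.** Sampling one point per cell goes back to Haber (1966), and lower bounds by random bumps to Bakhvalov (1959). Kunsch and Rudolf (2019) find the optimal confidence of Sobolev integration above the embedding threshold, and Kunsch (2023) treats linear methods below it. Blanchet et al. (2023) relate that threshold to the usefulness of control variates. We need a different regime: bounded functions, fixed accuracy and superexponentially small failure probability. Our lower bounds use the classical capacity scaling of perforated domains (Rauch and Taylor, 1975). Combining infinitely many scales in one instance follows slow-rate constructions such as Devroye (1982).

## 3 Preliminaries and problem setting

**Notation.** We write $Py=\int y\,dP$ and $x_+=\max\{x,0\}$.

**MDPs with exogenous inputs.** The endogenous state space $\mathcal X$ and action space $\mathcal A$ are finite. An input is a pair $\xi=(z,u)\in\Xi=\mathcal Z\times[0,1]^d$, consisting of a regime $z$ from a finite set and a shock $u$. The state is $s=(x,z)\in\mathcal S=\mathcal X\times\mathcal Z$. Let $S,A,Z$ be the sizes of $\mathcal S,\mathcal A,\mathcal Z$.

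At stage $h\in\{1,\dots,H\}$ the learner chooses $a_h$. Then $\xi_{h+1}\sim P_h(\cdot\mid z_h)$ is drawn, and
$$x_{h+1}=f(s_h,a_h,\xi_{h+1}),\qquad r_h=r(s_h,a_h,\xi_{h+1})\in[0,1].$$
The learner observes $\xi_{h+1}$, $x_{h+1}$ and $r_h$. It knows none of $P$, $f$, $r$. Every episode starts from the same state $s_1$. The case $d=0$ contains the tabular model of Liang et al. with a fixed initial state.

**Assumption 1.** Each $P_h(\cdot\mid z)$ has density at most $D$ with respect to the product of counting and Lebesgue measure, for some unknown $D\ge1$.

This assumption is in force throughout.

**Regularity classes.** Among Borel functions $[0,1]^d\to[0,1]$:

- $\mathcal G_{\rm Bor}$ contains all of them.
- $\mathcal G_p$ contains those in $W^{1,p}$, meaning that the weak gradient lies in $L^p$. No bound on the norm is assumed.
- $\mathcal G_{\rm pc}$ contains those that agree almost everywhere with a Riemann integrable function. It includes piecewise continuous functions, indicators of sets with null boundary, and $\mathcal G_p$ for $p>d$.

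**Definition 1.** An Exo-MDP is *of class $\mathcal G$* if each of the functions $u\mapsto r(s,a,(z',u))$ and $u\mapsto\mathbb I\{f(s,a,(z',u))=x'\}$ belongs to $\mathcal G\cup\mathcal G_{\rm pc}$.

**Value functions and targets.** Let $V_1^\pi$ be the expected total reward of a policy $\pi$ from $s_1$, and $V_1^\star$ its maximum. Let $\Delta$ be the smallest positive value of $V_1^\star-V_1^\pi$ over deterministic Markov policies, or $1$ if there is none.

For a triple $\tau=(h,s,a)$ with $s=(x,z)$, put $P_\tau=P_h(\cdot\mid z)$. Let $r_\tau(\xi)$ and $s'_\tau(\xi)$ be the reward and next state produced by the input $\xi$. A *target* of $\tau$ is a function $y=r_\tau+V\circ s'_\tau$ with $V:\mathcal S\to[0,H-h]$.

**Grids.** For $M=m^d$, the *$M$-grid* splits $[0,1]^d$ into $M$ equal cubes $U$, and $\Xi$ into $ZM$ cells $C=\{z\}\times U$. Put $\mathrm{TV}_M(P,P')=\frac12\sum_C|P(C)-P'(C)|$.

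**Online learning.** If the learner plays $\pi^k$ in episode $k$, its expected cumulative regret is
$$\mathrm{CR}(K)=\mathbb E\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big).$$
Let $\widehat P_h^k(\cdot\mid z)$ be the empirical law of all inputs drawn at $(h,z)$ before episode $k$, whatever the endogenous states and actions were. It is arbitrary if there are none.

**Exo-bandits.** When $H=S=1$, there is one input law $P$ on $[0,1]^d$, and arm $a$ has a reward function $r_a$. Write $\mu_a=Pr_a$, $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. If $N_a(K)$ counts the pulls of $a$, then $\mathrm{CR}(K)=\sum_a\Delta_a\mathbb EN_a(K)$.

## 4 Predict-Then-Optimize with unknown dynamics and rewards

Our first algorithm treats $f$ and $r$ as constant on the cells of a grid, and runs `PTO` on the outcomes seen so far. Missing outcomes receive the largest possible value, as in R-max (Brafman and Tennenholtz, 2002). There are no confidence bonuses.

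> **Algorithm 1: `PTO-Fill`.** Input: a nondecreasing budget $b(k)\ge1$. In episode $k$:
>
> 1. Use the $M_k$-grid, where $M_k$ is the largest power of $2^d$ not exceeding $b(k)$.
> 2. Call the entry $(\tau,C)$ *filled* if an earlier visit to $\tau$ drew an input in $C$. Let $(r_{\tau,C},s'_{\tau,C})$ be the outcome of the first such visit.
> 3. Set $\bar V_{H+1}=0$. For $h=H,\dots,1$ and each $\tau=(h,s,a)$, compute
> $$\tilde y_\tau(C)=\begin{cases}r_{\tau,C}+\bar V_{h+1}(s'_{\tau,C})&\text{if }(\tau,C)\text{ is filled},\\ H-h+1&\text{otherwise,}\end{cases}$$
> $$\bar Q(\tau)=\sum_C\widehat P^k_h(C\mid z)\,\tilde y_\tau(C),\qquad \bar V_h(s)=\max_a\bar Q(h,s,a).$$
> 4. Play a deterministic policy that is greedy for $\bar Q$.

### 4.1 Warm-up: finite inputs

When $d=0$, the cells are single inputs and every filled entry is correct.

**Proposition 1.** If $d=0$, then `PTO-Fill` satisfies
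$$\mathrm{CR}(K)\le4H^2|\Xi|\sqrt K+H^2SA|\Xi|.$$
Moreover, $\sup_K\mathrm{CR}(K)<\infty$ on every instance.

This is a routine combination of the R-max and `PTO` arguments. The first term is the rate of Liang et al., and ignorance of $f$ and $r$ adds a term independent of $K$.

### 4.2 Continuous inputs

When $d\ge1$, no input is seen twice, and a stored outcome may misrepresent its cell. The next lemma bounds how often this happens.

**Lemma 1 (Exceptional sets).** Fix an Exo-MDP and $\epsilon\in(0,1)$. For all large $M$ and each $\tau$, there are a union of cells $R$ and a Borel set $B$ such that
$$P_\tau(R)\le\epsilon,\qquad P_\tau(B)\le e^{-\Lambda(M)},$$
and every target of $\tau$ varies by at most $\epsilon$ on $C\setminus B$ for each cell $C\not\subset R$. Here one can take:

1. $\Lambda(M)\to\infty$ for class $\mathcal G_{\rm Bor}$;
2. $\Lambda(M)=\frac p{d-p}\log M-O(1)$ for class $\mathcal G_p$ with $1\le p<d$;
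3. $\Lambda(M)/M^{1/(d-1)}\to\infty$ for class $\mathcal G_d$ with $d\ge2$;
4. $\Lambda(M)=\infty$ for class $\mathcal G_{\rm pc}$.

The table misleads the planner only if a constant fraction of its entries come from $B$. This has probability $\exp(-\Omega(M\Lambda(M)))$, so it suffices that $M_k\Lambda(M_k)/\log k\to\infty$.

**Theorem 1 (Regret of `PTO-Fill`).** Let $d\ge1$, $b(k)\to\infty$ and $b(k)=o(k)$. Suppose that one of the following holds:

- (a) the Exo-MDP is of class $\mathcal G_{\rm Bor}$, and $\liminf b(k)/\log k>0$;
- (b) it is of class $\mathcal G_d$ with $d\ge2$, and $\liminf b(k)/(\log k)^{1-1/d}>0$;
- (c) it is of class $\mathcal G_{\rm pc}$.

Then
$$\mathrm{CR}(K)\le4H^2SAZ\,b(K)+O(1),$$
where the $O(1)$ term depends on the instance and on $b$, but not on $K$.

The leading term involves neither the gap nor the Sobolev norm. Scaling down $b$ makes it as small a multiple of the rate as desired, on all instances at once.

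### 4.3 Impossibility: these rates cannot be improved

Fix an input law $P$, which the algorithm may know. Call an algorithm *consistent on $\mathcal G$* if $\mathrm{CR}(K)=O(K^\epsilon)$ for all $\epsilon>0$, on every Exo-bandit with law $P$ and reward functions in $\mathcal G$.

**Theorem 2.** Let an algorithm be consistent on $\mathcal G$. On every Exo-bandit with reward functions in $\mathcal G$ and $\mu^\star<1$, every suboptimal arm $a$ satisfies:

- (a) $\liminf\mathbb EN_a(K)/\log K>0$, if $\mathcal G=\mathcal G_{\rm Bor}$;
- (b) $\liminf\mathbb EN_a(K)/(\log K)^{1-1/d}>0$, if $\mathcal G=\mathcal G_d$ and $d\ge2$;
- (c) $\mathbb EN_a(K)\to\infty$, if $\mathcal G=\mathcal G_{\rm pc}$ or $\mathcal G=\mathcal G_p$ for any $p\ge1$.

The proof raises $r_a$ everywhere except on tiny holes, so that arm $a$ becomes optimal. If every pull of $a$ lands in a hole, the learner sees no change. Regularity determines how large the holes can be.

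**Discussion.** In cases (a) and (b), the infimum of the attainable leading constants is zero, and it is not attained. The lower bounds apply even to constant reward functions. So the rate is set by the class the algorithm must guard against, and adapting to unknown regularity is impossible.

Exogeneity is essential for the upper bounds. If the input law could depend on the arm in an unknown way, then $r_a(u)=u_1$ would give an ordinary bandit.

## 5 Exact regret below the Sobolev threshold

Fix $1\le p<d$ and define
$$\theta=\frac p{d-p},\qquad \nu_K=\frac{\log K}{\theta\log\log K}.$$
In this regime the optimal constant is positive, and we attain it with a finer estimator.

### 5.1 Algorithm

**High-level intuition.** A sample can underrate an action for two reasons.

- Its inputs may be unrepresentative. The learner can measure this by comparing them with all recorded inputs on a grid, as in the imbalance measure of Iacus et al. (2011).
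- Some of its inputs may lie in the exceptional set. The learner cannot see which, but at confidence $1-1/K$ it need only allow for about $\nu_K$ of them. It therefore replaces that many of its worst outcomes by the best possible value.

The replacement has the form of Anderson's (1969) confidence bound, with far fewer outcomes replaced. Set
$$M(n)=\big\lceil(n/\log(n+2))^{1/d}\big\rceil^d,\qquad \lambda_n=\max\big\{1,\ \theta\log n-\sqrt{\log n}\big\},$$
$$\ell_k=\log k+2\log\log(k+2),\qquad t_k(n)=\min\{n,\lceil\ell_k/\lambda_n\rceil\}.$$
Let $P_{\tau,n}$ be the empirical law of the inputs at the first $n$ visits to $\tau$.

> **Algorithm 2: `VI-Trim`.** In episode $k$, set $\bar V_{H+1}=0$. For $h=H,\dots,1$, do the following for each $\tau=(h,s,a)$, and then set $\bar V_h(s)=\max_a\bar Q(h,s,a)$.
>
> 1. Let $(r_i,s_i')_{i\le n}$ be the earlier outcomes of $\tau$. If $n=0$, set $\bar Q(\tau)=H-h+1$.
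> 2. Otherwise, let $\mathrm{Trim}_t$ be the mean of the numbers $r_i+\bar V_{h+1}(s'_i)$ after the $t$ smallest are replaced by $H-h+1$, and set
> $$\bar Q(\tau)=\min\Big\{H-h+1,\ \ \mathrm{Trim}_{t_k(n)}+H\,\mathrm{TV}_{M(n)}\big(P_{\tau,n},\widehat P_h^k(\cdot\mid z)\big)\Big\}.$$
>
> Play a deterministic policy that is greedy for $\bar Q$.

The algorithm uses $p$ and $d$. It does not use $K$, $D$, the gaps or the Sobolev norms.

### 5.2 Regret analysis

**Theorem 3 (Regret of `VI-Trim`).** On every Exo-MDP of class $\mathcal G_p$,
$$\limsup_{K\to\infty}\frac{\mathrm{CR}(K)}{\nu_K}\le2H^2SA\Big(1+\log\frac{20H^2}{\Delta}\Big).$$

For Exo-bandits we can identify the constant. Define
$$\Phi_a(\delta)=\mu_a+\max\Big\{\int_E(1-r_a)\,dP:\ P(E)\le\delta\Big\}.$$
This is the largest mean obtainable by changing $r_a$ on a set of probability $\delta$. Since $P$ has no atoms, $\Phi_a$ is concave, nondecreasing and $1$-Lipschitz, with $\Phi_a(0)=\mu_a$ and $\Phi_a(1)=1$. So if $\mu_a<\mu^\star<1$, there is a unique $\delta_a$ with $\Phi_a(\delta_a)=\mu^\star$, and $\Delta_a\le\delta_a<1$.

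**Theorem 4 (Exact regret in Exo-bandits).** Consider an Exo-bandit with reward functions in $\mathcal G_p$ and $\mu^\star<1$, and a suboptimal arm $a$. Every algorithm consistent on $\mathcal G_p$ satisfies
$$\liminf_{K\to\infty}\frac{\mathbb EN_a(K)}{\nu_K}\ge\frac1{\delta_a}.$$
`VI-Trim` is consistent on $\mathcal G_p$ and satisfies $\mathbb EN_a(K)/\nu_K\to1/\delta_a$. Hence its regret is asymptotically optimal, with
$$\lim_{K\to\infty}\frac{\mathrm{CR}(K)}{\nu_K}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\delta_a}\le A-1.$$

The mass $\delta_a$ takes the place of the Kullback–Leibler divergence in the Lai–Robbins formula. That divergence is typically quadratic in a small gap, which produces the familiar factor $1/\Delta_a$. In contrast, $\Delta_a/\delta_a$ is the average of $1-r_a$ over the arm's worst $\delta_a$-fraction of inputs. For a constant reward function it equals $1-\mu_a$, whatever the gap.

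## 6 Conclusion

Not knowing $f$ and $r$ forces exploration, but observed inputs reduce its cost below that of an ordinary bandit. We determined this cost across the first-order Sobolev scale, with the exact constant for Exo-bandits when $p<d$.

Apart from Proposition 1, the results are asymptotic, and their instance-dependent remainders can be very large. They also require all randomness to be observed. We have not determined the exact constant for $H>1$, or treated continuous endogenous states.

## A Common tools

The inputs drawn at successive visits to a triple $\tau$ are i.i.d. with law $P_\tau$, because each visit is decided before its input is drawn. If there are finitely many visits, we extend the sequence by independent draws. The same holds for a pair $(h,z)$. We never use independence between these sequences.

The probability $q_{h,z}=\Pr(z_h=z)$ does not depend on the policy. Pairs with $q_{h,z}=0$ are almost surely never reached, and all statements below concern the other pairs and their triples.

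If $\psi:\Xi\to[0,H]$ is constant on cells, then $|P\psi-P'\psi|\le H\,\mathrm{TV}_M(P,P')$. If $P_n$ is the empirical law of $n$ draws from $P$, then Hoeffding's inequality for each union of cells gives
$$\Pr\big(\mathrm{TV}_M(P_n,P)>\epsilon\big)\le2^{ZM}e^{-2n\epsilon^2}.\tag{1}$$

**Lemma 2.** Fix $\epsilon>0$ and a sequence $\bar M_k=o(k)$. Let $\mathcal E_k$ be the event that $\mathrm{TV}_M(\widehat P^k_h(\cdot\mid z),P_h(\cdot\mid z))\le\epsilon$ for all $(h,z)$ and all grids with $M\le\bar M_k$. Then $\sum_k\Pr(\mathcal E_k^c)<\infty$.

*Proof.* Write $q=q_{h,z}$. The number of earlier visits to $(h,z)$ is $\mathrm{Bin}(k-1,q)$. It is at least $qk/2$ except with probability exponentially small in $k$. A union bound in (1), over $n\in[qk/2,k]$ and $M\le\bar M_k$, gives $k\bar M_k2^{Z\bar M_k}e^{-qk\epsilon^2}$. This is summable. ∎

**Lemma 3.** Let $\bar Q(h,s,a)\in[0,H-h+1]$, $\bar V_h(s)=\max_a\bar Q(h,s,a)$ and $\bar V_{H+1}=0$. Let $\pi$ be a deterministic greedy policy, and put $y_\tau=r_\tau+\bar V_{h+1}\circ s'_\tau$. Suppose that, for some $\alpha,\beta\ge0$ and all $\tau$,
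$$-\alpha(h,z)\le\bar Q(\tau)-P_\tau y_\tau\le\alpha(h,z)+\beta(\tau).$$
Then
$$V_1^\star-V_1^\pi\le2\sum_{h,z}q_{h,z}\,\alpha(h,z)+\mathbb E^\pi\sum_h\beta(\tau_h).$$
If $\alpha\le\Delta/(4H)$ everywhere, then $V_1^\star-V_1^\pi\le2\,\mathbb E^\pi\sum_h\beta(\tau_h)$.

*Proof.* Telescoping along an optimal policy $\pi^\star$ and along $\pi$ gives
$$V_1^\star-\bar V_1(s_1)\le\mathbb E^{\pi^\star}\sum_h\big(P_{\tau_h}y_{\tau_h}-\bar Q(\tau_h)\big),\qquad \bar V_1(s_1)-V_1^\pi=\mathbb E^{\pi}\sum_h\big(\bar Q(\tau_h)-P_{\tau_h}y_{\tau_h}\big).$$
Add these, and use that $z_h$ has the same law under both policies.

For the second claim, a nonzero regret is at least $\Delta$. The $\alpha$-term is at most $\Delta/2$, so it is at most half of that regret. ∎

## B Proofs of regret bounds in Section 4

Let $w_k(\tau)$ be the $P_\tau$-mass of the cells that are unfilled for $\tau$ at the start of episode $k$. This is the conditional probability that a visit to $\tau$ fills an entry. Hence $\mathbb E\sum_{k\le K}\sum_hw_k(\tau_h^k)$ is at most the total number of entries in the grids used.

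### B.1 Proof of Proposition 1

Here $\tilde y_\tau=y_\tau$ on filled cells, and $y_\tau\le\tilde y_\tau\le y_\tau+H$ on the others. So Lemma 3 applies in episode $k$ with
$$\alpha(h,z)=H\,\mathrm{TV}_1\big(\widehat P_h^k(\cdot\mid z),P_h(\cdot\mid z)\big),\qquad\beta=Hw_k.$$
There are $HSAZ$ entries, so the $\beta$-terms total at most $H^2SAZ$.

Condition on the number $n\sim\mathrm{Bin}(k-1,q_{h,z})$ of earlier visits to $(h,z)$. It is determined by the inputs at earlier stages, so the $n$ draws remain i.i.d. The expected total variation is at most $\frac12\sqrt{Z/n}$ for $n\ge1$, and hence at most $\sqrt{Z/(n+1)}$ for all $n\ge0$.

Since $\mathbb E[1/(n+1)]\le1/(kq_{h,z})$, Jensen's inequality bounds the expected $\alpha$-term in episode $k$ by
$$2H\sum_{h,z}\sqrt{q_{h,z}Z/k}\le2H^2Z/\sqrt k.$$
Summing over $k$ proves the first claim, as $Z=|\Xi|$.

For the second claim, use Lemma 2 with $\epsilon=\Delta/(4H^2)$, and apply the last part of Lemma 3 on $\mathcal E_k$. ∎

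### B.2 Proof of Lemma 1

Write $|\cdot|$ for Lebesgue measure and $g_U$ for the mean of $g$ on a cube $U$. We use two standard inequalities (Gilbarg and Trudinger, 2001, Chapter 7). By scaling, their constants depend only on $d$ and $p$.

- **Sobolev–Poincaré.** If $1\le p<d$ and $p^*=dp/(d-p)$, then $\|g-g_U\|_{L^{p^*}(U)}\le c_0\|\nabla g\|_{L^p(U)}$.
- **Trudinger.** If $d\ge2$ and $t>0$, then
$$\big|\{u\in U:|g(u)-g_U|>t\}\big|\le c_2|U|\exp\Big(-c_1\big(t/\|\nabla g\|_{L^d(U)}\big)^{d/(d-1)}\Big).$$

Let $L=DZ(|\mathcal X|+1)$ and $\eta=\epsilon/(3L)$. For each function $g$ in Definition 1, we will mark at most $\eta M$ cubes as *rough*. Let $B_g$ be the set of points $u$, in the remaining cubes $U$, with $|g(u)-g_U|>\eta$. We claim that $\log(1/|B_g|)$ can be made to grow at least as fast as the stated $\Lambda$.

*Case 1.* Mark no cubes. The cube averages of $g$ converge to $g$ in $L^1$, because averaging is a contraction and continuous functions are dense. Markov's inequality gives $|B_g|\to0$.

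*Case 2.* Let $e_U=\int_U|\nabla g|^p$ and $e=\sum_Ue_U$. Mark $U$ if $e_U>e/(\eta M)$. With $\theta=p/(d-p)$ we have $p^*/p=1+\theta$. Sobolev–Poincaré and Markov's inequality give
$$|B_g|\le(c_0/\eta)^{p^*}\sum_{U\text{ unmarked}}e_U^{1+\theta}\le(c_0/\eta)^{p^*}\,e\,\Big(\frac e{\eta M}\Big)^\theta=O(M^{-\theta}).$$

*Case 3.* Fix $\gamma>0$. Write $g=g_0+v$, with $g_0$ smooth on the closed cube and $\int|\nabla v|^d\le\gamma$. Mark $U$ if $\int_U|\nabla v|^d>\gamma/(\eta M)$. For large $M$, the function $g_0$ varies by at most $\eta/2$ on each cube. Trudinger's inequality for $v$ then gives
$$|B_g|\le c_2\exp\Big(-c_1(\eta/2)^{d/(d-1)}(\eta M/\gamma)^{1/(d-1)}\Big).$$
Now for each $M$ use the marking of at most $\eta M$ cubes that minimizes $|B_g|$. Since $\gamma$ was arbitrary, $\log(1/|B_g|)/M^{1/(d-1)}\to\infty$.

*Case 4.* After a change on a null set, $g$ is Riemann integrable, so its average oscillation over the cubes tends to zero. Mark the cubes with oscillation above $\eta$. For large $M$ there are at most $\eta M$ of them, and $B_g$ is null. This also covers any functions from $\mathcal G_{\rm pc}$ that occur in Cases 2 and 3.

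A triple $\tau$ involves $Z(|\mathcal X|+1)$ functions. Let $R$ be the union of their rough cubes and $B$ the union of their sets $B_g$, each placed in its regime $z'$. Then $P_\tau(R)\le L\eta\le\epsilon$ and $P_\tau(B)\le L\max_g|B_g|$.

On $C\setminus B$ with $C\not\subset R$, each of the functions varies by at most $2\eta<\epsilon<1$. So the next state is constant there, and every target varies by at most $\epsilon$. There are finitely many triples, so one $\Lambda$ serves for all. ∎

### B.3 Proof of Theorem 1

Apply Lemma 1 with $\epsilon=\Delta/(24H^2)$. Take $M$ large enough that $\kappa=e^{-\Lambda(M)}\le\epsilon$.

**The completed table is accurate.** Fix $\tau$. For each cell $C$ of positive mass, let $\xi_C$ be the first input in the sequence of $\tau$ that lies in $C$. Conditioning on the cells of all the inputs shows that the $\xi_C$ are independent, with laws $P_\tau(\cdot\mid C)$.

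Call $C$ *heavy* if $P_\tau(B\mid C)>\kappa/\epsilon$. By Markov's inequality, heavy cells have total mass at most $\epsilon$. Let $\mathcal T_M$ be the event that, for every $\tau$, fewer than $\epsilon M/D$ non-heavy cells have $\xi_C\in B$. A union bound over sets of cells gives, for large $M$,
$$\Pr(\mathcal T_M^c)\le HSA\,2^{ZM}(\kappa/\epsilon)^{\epsilon M/D}\le\exp\Big(-\frac{\epsilon M\Lambda(M)}{2D}\Big).$$
Since $M_k>2^{-d}b(k)$, Lemma 1 gives $M_k\Lambda(M_k)/\log k\to\infty$ in each of the cases (a)–(c). Therefore $\sum_k\Pr(\mathcal T_{M_k}^c)<\infty$.

Each cell has mass at most $D/M$. So on $\mathcal T_M$, the cells with $\xi_C\in B$ have total mass at most $2\epsilon$. For a target $y$, let $y^\circ$ equal $y(\xi_C)$ on $C$. Then $|y^\circ-y|\le\epsilon$ outside the union of $R$, $B$ and these cells, which has mass at most $4\epsilon$. Thus, simultaneously for all targets,
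$$|P_\tau y^\circ-P_\tau y|\le5H\epsilon.$$

**Regret is charged to filled entries.** The function $\tilde y_\tau$ equals $y_\tau^\circ$ on filled cells, and lies between $y_\tau^\circ$ and $y_\tau^\circ+H$ on the others. Take $\mathcal E_k$ from Lemma 2 with $\bar M_k=M_k$. For large $k$, on $\mathcal T_{M_k}\cap\mathcal E_k$, Lemma 3 applies with $\alpha=6H\epsilon=\Delta/(4H)$ and $\beta=Hw_k$. Hence, pointwise,
$$V_1^\star-V_1^{\pi^k}\le H\,\mathbb I\{\mathcal T_{M_k}^c\cup\mathcal E_k^c\}+2H\,\mathbb E^{\pi^k}\sum_hw_k(\tau_h).$$
The first term has summable expectation. The grid sizes are powers of $2^d$, so the grids used up to episode $K$ have at most $2HSAZ\,b(K)$ entries in total. Summing over $k$ proves the theorem. ∎

### B.4 Proofs of impossibility results

We first record two facts.

**Covering.** Let $1\le t\le M$ be integers. Suppose that, on an event $\mathcal E$, a random set $J\subset[0,1]^d$ has at most $t$ points. Then there is a deterministic union $F$ of at most $3t$ cubes of the $M$-grid with
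$$\Pr(\mathcal E,\ J\subset F)\ge\tfrac12(t/M)^t\Pr(\mathcal E).\tag{2}$$
To see this, select each cube with probability $t/M$, independently of everything else. Given $J$, the cubes that meet $J$ are all selected with probability at least $(t/M)^t$. Independently, by Markov's inequality, at most $2t$ other cubes are selected with probability at least $1/2$. Averaging over the selection gives (2).

**Tents.** For such an $F$ and $M=m^d$, let $v=(1-m\operatorname{dist}(\cdot,F))_+$. It is $m$-Lipschitz, equals $1$ on $F$, and is supported on a set of measure at most $3^{d+1}t/M$. Hence
$$\|v\|_{L^1}=O(t/M),\qquad\|v\|_{W^{1,p}}^p=O(tm^{p-d}).\tag{3}$$

In the next lemma, $\mathcal G$ is $\mathcal G_{\rm Bor}$ with the $L^1$ norm, or $\mathcal G_p$ with the $W^{1,p}$ norm.

**Lemma 4 (Perforation).** Fix an algorithm, an Exo-bandit with reward functions in $\mathcal G$, and a suboptimal arm $a$. Let $\chi:[0,1]^d\to[0,1]$ be Lipschitz, with $\mu_a+P[(1-r_a)\chi]>\mu^\star$. Suppose that, along an infinite sequence of $K$, there are integers $t=t_K\ge1$ and grid sizes $M=M_K\ge t$ such that:

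- (i) with probability bounded away from zero, $N_a(K)\le K/2$ and at most $t$ of these pulls draw an input in $\{\chi>0\}$;
- (ii) every union $F$ of at most $3t$ cubes admits a Borel function $v$ with values in $[0,1]$, $v=1$ on $F$, and $\|v\|=o(1)$ uniformly in $F$;
- (iii) $\limsup t\log(M/t)/\log K<1$.

Then the algorithm is not consistent on $\mathcal G$.

*Proof.* Apply (2) to the event in (i), with $J$ the set of inputs counted there. By (iii), there is $\sigma>0$ with the following property. For all large $K$ in the sequence, there are a union $F_K$ of at most $3t$ cubes and an event $\mathcal H_K$ of probability at least $K^{\sigma-1}$. On $\mathcal H_K$, we have $N_a(K)\le K/2$ and all these pulls draw inputs in $F_K\cup\{\chi=0\}$.

Let $v_K$ be given by (ii). For $\eta>0$, pass to a subsequence $(K_j)$ with $\sum_j\|v_{K_j}\|\le\eta$. Define pointwise
$$v=\min\Big\{1,\sum_jv_{K_j}\Big\},\qquad r_a'=r_a+(1-r_a)\,\chi\,(1-v).$$
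The function $r'_a$ is Borel and takes values in $[0,1]$. In the Sobolev case, the series converges in $W^{1,p}$, and truncations and products of bounded $W^{1,p}$ functions stay in $W^{1,p}$. So $r_a'\in\mathcal G$. Since $Pv\le D\eta$, we have $Pr_a'>\mu^\star$ for small $\eta$.

Replace $r_a$ by $r'_a$. This is a single instance, independent of $j$, in which $a$ is the unique best arm. Run the algorithm on both instances with the same inputs and internal randomness. We have $r_a'=r_a$ on $F_{K_j}\cup\{\chi=0\}$, so on $\mathcal H_{K_j}$ the two runs agree through round $K_j$. The new instance therefore has
$$\mathrm{CR}(K_j)\ge(Pr_a'-\mu^\star)\,\frac{K_j}2\,K_j^{\sigma-1}$$
for every $j$. This contradicts consistency. ∎

**Proof of Theorem 2.** Take $\chi\equiv1$, which is allowed because $\mu^\star<1$. For (a) and (b), suppose the stated ratio tends to zero along a sequence of $K$. Put $t=\lfloor2\mathbb EN_a(K)\rfloor+1$. Then (i) holds by Markov's inequality.

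*(a)* Here $t=o(\log K)$. Take $m=\lceil(\log K)^{1/d}\rceil$, so that $M\sim\log K$ and $t/M\to0$. Then (3) gives (ii). Condition (iii) holds because
$$t\log(M/t)=M\cdot\frac tM\log\frac Mt=o(\log K).$$
Lemma 4 gives a contradiction.

*(b)* Here $t=o((\log K)^{1-1/d})$. Take $m=\lceil\exp((\log K)^{1/d})\rceil$ and $\rho=\sqrt d/m$. For a cube with center $u_0$, define
$$\omega(u)=\min\Big\{1,\ \frac{\big(\log(\sqrt\rho/|u-u_0|)\big)_+}{\log(1/\sqrt\rho)}\Big\}.$$
This function equals $1$ on the cube and vanishes for $|u-u_0|\ge\sqrt\rho$. In polar coordinates,
$$\int|\nabla\omega|^d\le\frac{O(1)}{(\log(1/\sqrt\rho))^{d}}\int_\rho^{\sqrt\rho}\frac{dx}x=O\big((\log m)^{1-d}\big).$$
Let $v$ be the maximum of these functions over the cubes of $F$. Then
$$\|v\|_{W^{1,d}}^d=O\big(t(\log m)^{1-d}+tm^{-d/2}\big)=o(1),$$
which is (ii). Also $t\log(M/t)\le dt\log m=o(\log K)$, which is (iii). Lemma 4 gives a contradiction.

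*(c)* Suppose $\mathbb EN_a(K)$ is bounded. Then for some $t\ge1$, with probability at least $1/2$, arm $a$ is pulled at most $t$ times in the whole infinite run. Apply (2) to the inputs of these pulls, and let $v$ be the tent of the resulting set $F$.

By (3), a large fixed $M$ makes the mean of $r_a'=r_a+(1-r_a)(1-v)$ exceed $\mu^\star$. Since $v$ is Lipschitz, $r_a'\in\mathcal G$. With positive probability, the runs under $r_a$ and $r_a'$ agree forever and pull $a$ at most $t$ times. The new instance then has linear regret, a contradiction. ∎

## C Proofs of regret bounds in Section 5

For $n\ge\nu_K$ we have $\lambda_n\ge(1-o(1))\,\theta\log\log K$, uniformly in $n$. Therefore
$$t_k(n)\le t_K(n)\le(1+o(1))\,\nu_K\qquad\text{for all }k\le K\text{ and }n\ge\nu_K.\tag{4}$$
In this appendix, $\mathcal E_k$ is the event of Lemma 2 with $\bar M_k=\max_{n\le k}M(n)=o(k)$.

**Lemma 5 (Approximate optimism).** Fix an Exo-MDP of class $\mathcal G_p$ and $\epsilon\in(0,1)$. There are events $\mathcal O_k\subset\mathcal E_k$ with $\sum_k\Pr(\mathcal O_k^c)<\infty$, on which `VI-Trim` satisfies $\bar Q(\tau)\ge P_\tau y_\tau-5H\epsilon$ for all $\tau$ in episode $k$.

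*Proof.* By Lemma 1, $\Lambda(M(n))=\theta\log n-O(\log\log n)$. Choose $n_0$ such that, for $n\ge n_0$, Lemma 1 applies to the $M(n)$-grid and $\Lambda(M(n))\ge\max\{\lambda_n,2/\epsilon\}$. Let $R_n$ and $B_n$ be its sets for $\tau$. In particular, $P_\tau(B_n)\le e^{-2/\epsilon}\le\epsilon$.

Let $T_n$ count the first $n$ inputs of $\tau$ that lie in $B_n$. A union bound over subsets of these inputs gives
$$\Pr\big(T_n\ge\ell_k/\lambda_n+\epsilon n\big)\le2^n\exp\big(-\Lambda(M(n))(\ell_k/\lambda_n+\epsilon n)\big)\le e^{-\ell_k-n}.$$
This is summable over $n\ge n_0$ and $k$. Let $\mathcal O_k$ be the part of $\mathcal E_k$ on which none of these events occurs for any $\tau$. For the finitely many $k$ such that $t_k(n)<n$ for some $n<n_0$, take $\mathcal O_k=\emptyset$ instead.

Work on $\mathcal O_k$, and let $n$ be the number of earlier visits to $\tau$. If $n=0$ or $t_k(n)=n$, then $\bar Q(\tau)=H-h+1$ and the claim holds. Otherwise $n\ge n_0$ and $T_n\le t_k(n)+\epsilon n$.

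Define $\psi$ on each cell $C\not\subset R_n$ as the infimum of $y_\tau$ over $C\setminus B_n$. Set $\psi=0$ on $R_n$ and on cells contained in $B_n$. Then $\psi\le y_\tau$ outside $B_n$, and $y_\tau\le\psi+\epsilon$ outside $R_n\cup B_n$. Since $\psi$ is constant on cells and $\mathcal E_k$ holds,
$$P_\tau y_\tau\le P_\tau\psi+3H\epsilon\le P_{\tau,n}\psi+H\,\mathrm{TV}_{M(n)}\big(P_{\tau,n},\widehat P_h^k(\cdot\mid z)\big)+4H\epsilon.$$
At most $T_n$ of the sampled inputs have $\psi>y_\tau$. Hence
$$P_{\tau,n}\psi\le\mathrm{Trim}_{T_n}\le\mathrm{Trim}_{t_k(n)}+H\epsilon.$$
Combining the two displays with $P_\tau y_\tau\le H-h+1$ proves the lemma. ∎

### C.1 Proof of Theorem 3

Put $\epsilon=\Delta/(20H^2)$. Call a count $n$ *atypical* for $\tau$ if any of the following holds:

- $n=0$;
- $\mathrm{TV}_{M(n)}(P_{\tau,n},P_\tau)>\epsilon$;
- $P_{\tau,n}y>P_\tau y+H\epsilon$ for some target $y$.

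The second condition has summable probability by (1), since $M(n)=o(n)$. So does the third, by Hoeffding's inequality for $r_\tau$ and the $S$ next-state indicators. The expected number of atypical counts is therefore finite.

On $\mathcal O_k$, if the current count $n$ of $\tau$ is typical, then
$$\bar Q(\tau)\le P_{\tau,n}y_\tau+H\frac{t_k(n)}n+2H\epsilon\le P_\tau y_\tau+3H\epsilon+H\frac{t_k(n)}n.$$
With Lemma 5, this shows that for $k\le K$, Lemma 3 applies on $\mathcal O_k$ with $\alpha=5H\epsilon=\Delta/(4H)$ and
$$\beta(\tau)=H\,\mathbb I\{n\text{ atypical}\}+H\,\frac{t_K(n)}n\,\mathbb I\{t_K(n)>\epsilon n\},$$
where the second term is read as zero for $n=0$. Each triple is visited at most once with a given count. Hence
$$\mathrm{CR}(K)\le O(1)+2H^2SA\sum_{n\ge1}\frac{t_K(n)}n\,\mathbb I\{t_K(n)>\epsilon n\}.$$
The terms with $n\le\nu_K$ contribute at most $\nu_K$ to the sum. By (4), each remaining term is at most $(1+o(1))\nu_K/n$, and vanishes for $n>(1+o(1))\nu_K/\epsilon$. So the sum is at most $(1+o(1))\,\nu_K\,(1+\log(1/\epsilon))$. ∎

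### C.2 Proof of Theorem 4

**Upper bound.** Consistency follows from Theorem 3. Fix $\delta\in(0,\delta_a)$, and choose $\epsilon>0$ with $\Phi_a(\delta)+8\epsilon<\mu^\star$.

Choose $c\in[0,1]$ with $P(1-r_a>c)\le\delta\le P(1-r_a\ge c)$, and put $g=\max\{r_a,1-c\}$. Since $P$ has no atoms, the maximum defining $\Phi_a(\delta)$ is attained on a set of mass $\delta$ between $\{1-r_a>c\}$ and $\{1-r_a\ge c\}$. Thus
$$\Phi_a(\delta)=Pg+c\delta.$$
Let $P_n$ be the empirical law of the first $n$ inputs of arm $a$. Because $r_a\le g$ and $1\le g+c$, we have $\mathrm{Trim}_t\le P_ng+ct/n$.

Suppose that $\mathcal O_k$ holds and that the current count $n\ge1$ of arm $a$ satisfies
$$P_ng\le Pg+\epsilon,\qquad \mathrm{TV}_{M(n)}(P_n,P)\le\epsilon,\qquad t_k(n)\le\delta n.$$
Then $\bar Q(a)\le\Phi_a(\delta)+3\epsilon<\mu^\star-5\epsilon$. By Lemma 5 an optimal arm has a larger index, so $a$ is not pulled.

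By Hoeffding's inequality and (1), the expected number of counts $n$ violating one of the first two conditions is finite. By (4), the third holds for all $k\le K$ once $n\ge(1+o(1))\nu_K/\delta$. Hence
$$\mathbb EN_a(K)\le(1+o(1))\,\nu_K/\delta+O(1).$$
Letting $\delta\uparrow\delta_a$ gives $\limsup\mathbb EN_a(K)/\nu_K\le1/\delta_a$.

**Lower bound.** Suppose that $\mathbb EN_a(K)\le\gamma\nu_K$ along a sequence of $K$, for some $0<\gamma<1/\delta_a$. Choose $\gamma'>\gamma$ and $\delta\in(\delta_a,1)$ with $\gamma'\delta<1$.

Since $\Phi_a>\mu^\star$ on $(\delta_a,1]$, there is a Borel set $E$ with $P(E)<\delta$ and $\mu_a+\int_E(1-r_a)\,dP>\mu^\star$. By inner regularity we may take $E$ compact. For large $L$, the function $\chi=(1-L\operatorname{dist}(\cdot,E))_+$ satisfies
$$P(\chi>0)<\delta,\qquad\mu_a+P[(1-r_a)\chi]>\mu^\star.$$

Put
$$n=\lfloor\gamma'\nu_K\rfloor,\qquad t=\lceil\delta n\rceil,\qquad m=\big\lceil(t\log t)^{1/(d-p)}\big\rceil,\qquad M=m^d.$$
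We check the conditions of Lemma 4.

- (i) By Markov's inequality, $\Pr(N_a(K)\le n)\ge1-\gamma/\gamma'$. By the law of large numbers, with probability tending to one, at most $t$ of the first $n$ inputs of arm $a$ lie in $\{\chi>0\}$. Also $n\le K/2$ for large $K$.
- (ii) By (3), the tent has $\|v\|_{W^{1,p}}^p=O(tm^{p-d})=O(1/\log t)$, which tends to zero.
- (iii) We have $M=t^{1+\theta+o(1)}$, $t\sim\gamma'\delta\nu_K$ and $\log t\sim\log\log K$. Hence $t\log(M/t)=(\gamma'\delta+o(1))\log K$, and $\gamma'\delta<1$.

By Lemma 4 the algorithm is not consistent on $\mathcal G_p$. So every consistent algorithm has $\liminf\mathbb EN_a(K)/\nu_K\ge1/\delta_a$. This applies to `VI-Trim` as well, and together with the upper bound it gives the stated limits. ∎
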